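\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{center}\bfseries\Large
A Short Proof of Churilov's LMI Stability Criterion
for PWM DC-DC Buck Converters
\end{center}

\centerline{Claude. Autonomous unpublished manuscript}
\medskip

\begin{abstract}
{\em A buck converter is modelled as a linear system controlled by a
natural trailing-edge pulse-width modulator with a latch. Churilov
showed that a mode whose period equals the switching period is globally
asymptotically stable if a certain linear matrix inequality, which
involves a bound on the slope of the mode, is feasible. We give a short
self-contained proof. The matrix inequality is evaluated on one explicit
vector function and integrated over a period. Under the same hypotheses
the argument gives exponential convergence.}
\end{abstract}

\section{Introduction}

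A buck converter with pulse-width modulation (PWM) regulates its output
voltage by adjusting the time for which a switch is closed in each clock
period. Its normal operating mode is a periodic solution of a switched
system, and one wants to know whether this mode attracts all other
solutions.

An exact averaging method for such questions goes back to Gelig
\cite{Gel82}. It is developed in the monograph \cite{GC98} (see also the
survey \cite{GC06}) and is combined with linear matrix inequalities
(LMIs) in \cite{CG03}. With this method Churilov obtained an LMI
criterion for global stability of an operating mode of a buck converter
\cite[Theorem~4.1]{Chu06}. Different LMI tests for converters, based on
discrete-time models, appear in \cite{AJKM03,CA22}.

The only proof of Churilov's criterion known to us is the original one.
It obtains a sector condition at an auxiliary instant by treating three
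cases, the last of which splits in two. It then reduces the LMI to a
smaller nonlinear matrix inequality. Three ingredients are taken from
elsewhere: the estimates of the averaging error and the key integral
quadratic inequality from \cite[Chapter~3]{GC98}, and the argument for
Lyapunov stability from \cite{CG03}.

Our aim is a short proof that contains every step. It rests on two
observations. First, the sector condition always holds at the end of the
pulse, whether or not the modulator saturates. It follows by adding two
variational inequalities, so no auxiliary instant has to be found.
Second, the last row and column of the LMI need not be eliminated. If
the corresponding variable is set equal to a suitable sawtooth, the
cross terms integrate \emph{exactly} to the quantity in the sector
condition. The averaging error is an integral of such sawtooth
functions, so one elementary integral supplies both mean-square bounds
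that are needed. The outcome is a one-period estimate that gives
attraction and Lyapunov stability together.

The averaging variables and the quadratic Lyapunov function below are
those of Gelig's method, as used in \cite{Chu06}. For unsaturated pulses
our sector estimate is also the one found there. Adding two variational
inequalities is a standard device \cite{KS80}, and the sawtooth formula
is the classical Montgomery identity \cite{MPF91}. Keeping a free
variable instead of minimizing over it is familiar from affine forms of
Jensen's inequality \cite{Bri11}. What we contribute is the use of these
tools in the two observations above. The proof relies on no result from
the cited works.

\section{Preliminaries}

\subsection{Pulse-Width Modulation}

Let $T>0$ be the switching period and let
$$
\Phi(t)=\sigma_1+\sigma_* t/T, \qquad 0\le t\le T,
$$
be the ramp, where $\sigma_1$, $\sigma_*$ are positive constants. The
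modulator $M$ turns a continuous input $\sigma$ into the pulse train
$$
(M\sigma)(t)=\begin{cases}
1, & nT\le t<nT+\tau_n,\\
0, & nT+\tau_n\le t<nT+T,
\end{cases}
\qquad n=0,1,\ldots
$$
A pulse ends as soon as the input is no longer above the ramp:
\begin{equation}\label{law}
\tau_n=\min\{\,t\in[0,T]\;:\;\sigma(nT+t)\le\Phi(t)\,\},
\end{equation}
with $\tau_n=T$ if this set is empty. This is the natural trailing-edge
modulation with a latch used in \cite{Chu06}.

\subsection{Control Loop}

In continuous conduction, the power stage together with a linear voltage
feedback has the form
\begin{equation}\label{sys}
\dot x=Ax+Bf+q,\qquad \sigma=Cx+\psi,\qquad f=M\sigma.
\end{equation}
The $m\times m$ matrix $A$, the columns $B$ and $q$, the row $C$ and the
scalar $\psi$ are real and constant. Solutions start at the clock instant
$t=0$. On each period one solves the equation with $f=1$ up to the time
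given by (\ref{law}), and with $f=0$ afterwards. Thus $x(0)$ determines
a unique continuous, piecewise smooth solution for $t\ge0$.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.
For symmetric matrices, $X\prec Y$ and $Y\succ X$ mean that $Y-X$ is
positive definite.

\section{Operating Modes}

By an operating mode we mean a $T$-periodic solution $x^0$ of
(\ref{sys}). Put $\sigma^0=Cx^0+\psi$ and $f^0=M\sigma^0$. All pulses of
$f^0$ have the same duration $\tau^0\in[0,T]$. The saturated values
$\tau^0=0$ and $\tau^0=T$, which are excluded in \cite{Chu06}, are
allowed here. As in the original criterion, the existence of a mode is a
hypothesis. Existence is a separate question, discussed in
\cite[Section~3]{Chu06}.

\section{Stability Conditions}

Given a constant $L_1>0$, put
$$
\kappa=-CB,\qquad \kappa_1=-CAB,\qquad \kappa_2=T/\pi,\qquad
\rho=\sigma_*-TL_1-T|\kappa|.
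$$
The matrices of \cite{Chu06} are
$$
L(H)=\begin{bmatrix}
HA+A^\top H & HAB & HB & 0\\
B^\top A^\top H & 0 & 0 & 0\\
B^\top H & 0 & 0 & 0\\
0 & 0 & 0 & 0
\end{bmatrix},
$$
$$
R(\varepsilon,\nu)=\begin{bmatrix}
0 & 0 & -\frac12 C^\top & \kappa_2A^\top C^\top\\[1mm]
0 & 3\nu/T^2 & 0 & -\kappa_2\kappa_1\\[1mm]
-\frac12 C & 0 & \rho-\nu-\varepsilon & -\kappa_2\kappa\\[1mm]
\kappa_2CA & -\kappa_2\kappa_1 & -\kappa_2\kappa & \varepsilon
\end{bmatrix}.
$$

\begin{theorem}\label{main}
Let $x^0$ be a $T$-periodic solution of (\ref{sys}) with pulse duration
$\tau^0$, and let $|\dot\sigma^0(t)|\le L_1$ wherever the derivative
exists. Suppose that
\begin{equation}\label{lmi}
L(H)\prec R(\varepsilon,\nu),\qquad H\succ0,\qquad
\nu>0,\qquad \varepsilon>0
\end{equation}
for some symmetric $m\times m$ matrix $H$ and some numbers
$\varepsilon$, $\nu$. Then $x^0$ is Lyapunov stable, and every solution
of (\ref{sys}) satisfies
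\begin{equation}\label{lim}
\lim_{t\to+\infty}[x(t)-x^0(t)]=0,\qquad
\lim_{n\to\infty}\tau_n=\tau^0.
\end{equation}
In addition, there are constants $K>0$ and $\lambda\in(0,1)$, the same
for all solutions, such that for $n\ge0$ and $nT\le t\le nT+T$
\begin{equation}\label{rate}
\|x(t)-x^0(t)\|+|\tau_n-\tau^0|\le K\lambda^n\|x(0)-x^0(0)\|.
\end{equation}
\end{theorem}

This is Theorem~4.1 of \cite{Chu06}, with the rate (\ref{rate}) and the
saturated modes added. We do not assume separately that $A$ is Hurwitz
stable, since the upper left block of (\ref{lmi}) implies it.

\section{Proof of the Theorem}

\textbf{A Sawtooth Kernel.}
For $s,t\in[0,T]$ define
$$
p_s(t)=\begin{cases} t/T, & t<s,\\ t/T-1, & t\ge s.\end{cases}
$$
Then
\begin{equation}\label{ker}
|p_s(t)|\le1,\qquad
\int_0^Tp_s(t)^2\,dt=\frac{s^3+(T-s)^3}{3T^2}\le\frac T3.
\end{equation}
Every continuous, piecewise smooth vector function $y$ on $[0,T]$ obeys
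the Montgomery identity
\begin{equation}\label{mont}
\int_0^T\Bigl(\frac yT+p_s\dot y\Bigr)dt
=\int_0^T\frac d{dt}\Bigl(\frac{ty}T\Bigr)dt-\int_s^T\dot y\,dt
=y(s).
\end{equation}

\medskip\noindent
\textbf{Proof of Theorem~\ref{main}:}
Write $L=L(H)$ and $R=R(\varepsilon,\nu)$. For a solution $x$ put
$x_d=x-x^0$ and
$$
V_n=x_d(nT)^\top Hx_d(nT),\qquad
d_n=\max_{nT\le t\le nT+T}\|x_d(t)\|+|\tau_n-\tau^0|.
$$
Fix $n$ and measure time from $nT$, so that the $n$th period becomes
$[0,T]$. Let $\tau=\tau_n$ and $v=(\tau-\tau^0)/T$.

\medskip
\emph{Step 1: averaging.} Define
$$
u(t)=\int_0^t(f-f^0-v)\,ds
=\min\{t,\tau\}-\min\{t,\tau^0\}-vt
=\int_{\tau}^{\tau^0}p_s(t)\,ds.
$$
The last integral is over an interval of length $T|v|$. So (\ref{ker})
and the Cauchy--Schwarz inequality give
\begin{equation}\label{u}
|u(t)|\le T|v|,\qquad
\int_0^Tu^2\,dt\le
T|v|\,\biggl|\int_\tau^{\tau^0}\!\!\int_0^Tp_s(t)^2\,dt\,ds\biggr|
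\le\frac{T^3v^2}3.
\end{equation}
Since $u(0)=u(T)=0$, the function $y=x_d-Bu$ agrees with $x_d$ at both
ends of the period. Away from the switching instants,
\begin{equation}\label{y}
\dot y=Ax_d+Bv=Ay+ABu+Bv.
\end{equation}

\medskip
\emph{Step 2: the end of the pulse.} By (\ref{law}) and continuity,
$\sigma(\tau)\ge\Phi(\tau)$ if $\tau>0$, and $\sigma(\tau)\le\Phi(\tau)$
if $\tau<T$. In other words,
$$
(\tau-s)\,[\sigma(\tau)-\Phi(\tau)]\ge0\qquad\text{for all }s\in[0,T].
$$
Take $s=\tau^0$, add the corresponding inequality for $x^0$ with
$s=\tau$, and divide by $T$. As $\Phi(\tau)-\Phi(\tau^0)=\sigma_*v$, the
result is
$$
\sigma_*v^2\le v\,[\sigma(\tau)-\sigma^0(\tau^0)]
=vCy(\tau)+vCBu(\tau)+v\,[\sigma^0(\tau)-\sigma^0(\tau^0)].
$$
By (\ref{u}) and the bound on $\dot\sigma^0$, the last two terms are at
most $T|\kappa|v^2$ and $TL_1v^2$. Hence
\begin{equation}\label{sector}
\rho v^2\le vCy(\tau).
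\end{equation}

\medskip
\emph{Step 3: substitution into the LMI.} Let $z(t)$ be the column with
blocks $y(t)$, $u(t)$, $v$, $w(t)$, where
$$
w(t)=-\frac\pi2\,v\,p_\tau(t).
$$
Multiplying out and using (\ref{y}), we find
\begin{align*}
z^\top Lz&=2y^\top H\dot y,\\
z^\top Rz&=\rho v^2+\bigl[2\kappa_2wC\dot y-vCy\bigr]
+\nu\Bigl(\frac{3u^2}{T^2}-v^2\Bigr)+\varepsilon(w^2-v^2).
\end{align*}
Integrate over $[0,T]$. The first line gives $V_{n+1}-V_n$. In the
second line the square bracket equals $-TvC(y/T+p_\tau\dot y)$, so by
(\ref{mont}) its integral is $-TvCy(\tau)$. The term with $\nu$ has a
nonpositive integral by (\ref{u}). So does the term with $\varepsilon$,
because (\ref{ker}) gives
$\int_0^Tw^2\,dt\le\frac{\pi^2}{12}\,Tv^2\le Tv^2$. In view of
(\ref{sector}),
$$
\int_0^Tz^\top Rz\,dt\le T\,[\rho v^2-vCy(\tau)]\le0.
$$
If $\delta>0$ is the least eigenvalue of $R-L$, it follows that
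\begin{equation}\label{diss}
\delta\int_0^T\|z\|^2\,dt\le\int_0^Tz^\top(R-L)z\,dt\le V_n-V_{n+1}.
\end{equation}

\medskip
\emph{Step 4: summation.} Let $J=\int_0^T\|z\|\,dt$. For every
$s\in[0,T]$ we have $|u(s)|\le|\tau-\tau^0|=T|v|\le J$. Also,
(\ref{mont}), (\ref{y}) and $|p_s|\le1$ give
$$
\|y(s)\|\le\bigl(1/T+\|A\|+\|AB\|+\|B\|\bigr)J.
$$
Since $x_d=y+Bu$, the number $d_n$ is at most a fixed multiple of $J$.
Now $J^2\le T\int_0^T\|z\|^2\,dt$, so (\ref{diss}) yields
\begin{equation}\label{one}
d_n^2\le c\,(V_n-V_{n+1}),
\end{equation}
where $c>0$ depends neither on $n$ nor on the solution. Return to the
original time and sum over $n$. As $V_n\ge0$,
$$
\sum_{n=0}^\infty d_n^2\le cV_0\le c\,\|H\|\,\|x(0)-x^0(0)\|^2.
$$
This proves both (\ref{lim}) and Lyapunov stability.

For the rate, put $K=(c\|H\|)^{1/2}$ and $\lambda=K/\sqrt{1+K^2}$. By
(\ref{one}),
$$
V_{n+1}\le\|H\|\,d_n^2\le K^2(V_n-V_{n+1}),
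$$
that is, $V_{n+1}\le\lambda^2V_n$. Therefore
$d_n^2\le cV_n\le c\lambda^{2n}V_0$, which gives (\ref{rate}).
\hfill$\square$

\medskip\noindent
\textbf{Remark.}
The constant $T/\pi$ is what one gets by estimating $Cy(t)-Cy(\tau)$
with Wirtinger's inequality, a common tool for sampled-data systems
\cite{LF12}. Our proof does not use that inequality, and it needs only
$\pi^2\le12$. With $w=-\sqrt3\,v\,p_\tau$, the same steps prove
Theorem~\ref{main} for $\kappa_2=T/\sqrt{12}$. Every solution of
(\ref{lmi}) also solves this modified LMI. Indeed, $R-L$ stays positive
definite when its last row and column are multiplied by $\pi/\sqrt{12}$
and the corner entry is then raised back to $\varepsilon$.

\section{Conclusion}

Churilov's criterion follows from the sign of the comparator signal at
the end of a pulse and from one integration by parts against a sawtooth.
Whenever a $T$-periodic mode with $|\dot\sigma^0|\le L_1$ exists and
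(\ref{lmi}) is feasible, these two facts give the one-period estimate
(\ref{one}), and with it global exponential stability of the mode.

\end{document}
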